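\documentclass[preprint,12pt]{elsarticle}
\usepackage{bm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{var}}
\def\diag{\mathrm{diag}}
\def\sgn{\mathrm{sgn}}
\def\ave{\mathrm{ave}}
\def\HT{{\rm HT}}
\def\SS{{\rm SS}}
\def\SR{{\rm SR}}
\def\A{{\bf A}}
\def\B{{\bf B}}
\def\G{{\bf G}}
\def\I{{\bf I}}
\def\O{{\bf O}}
\def\P{{\bf P}}
\def\S{{\bf S}}
\def\V{{\bm V}}
\def\X{{\bm X}}
\def\Y{{\bm Y}}
\def\Z{{\bm Z}}
\def\u{{\bf u}}
\def\w{{\bf w}}
\def\one{{\bf 1}}
\def\bth{{\bm\theta}}
\def\bms{{\bm\Sigma}}
\def\cp{\mathop{\rightarrow}\limits^{p}}
\def\cd{\mathop{\rightarrow}\limits^{d}}

\begin{document}
\begin{frontmatter}

\title{Affine Invariance Can Reverse the Power Ordering of the High Dimensional $t$, Signed Rank, and Sign Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare Hotelling's test with the affine invariant signed rank and sign tests for normal scale mixtures when $p/n\to y\in(0,1)$. Each test is standardized by its own scores and calibrated to the correct asymptotic level. Under moment conditions on the scale, every non-normal mixture ranks the sign test first and Hotelling's test last for $y$ near $0$, and gives the opposite ranking for $y$ near $1$. The sign test is at least as efficient as Hotelling's test for all such mixtures if and only if $y\le1/3$. When the log scale is a sufficiently small multiple of a bounded nonconstant variable, the signed rank test is the best of the three for $1-1/\sqrt6<y<(5-\sqrt{11})/2$.
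\end{abstract}

\end{frontmatter}

\section{Introduction}
The $t$, signed rank, and sign tests are the three standard procedures for the one sample location problem. Each has an affine invariant multivariate version, in which the data are first standardized by a scatter matrix (M\"ott\"onen and Oja, 1995; Randles, 2000; Oja, 2010). When the dimension $p$ exceeds the sample size $n$, this matrix is usually dropped (Chen and Qin, 2010; Wang, Peng, and Li, 2015; Chakraborty and Chaudhuri, 2017). For the resulting statistics and heavy tailed elliptical data, Feng (2018) ranked the sign test first, the signed rank test second, and the $t$-test last. That paper also simulated the affine invariant signed rank statistic $Q^2$ at $p=0.8n$, where it found distorted size and low power, but gave no theory for this case. We ask whether the ranking survives when the standardization is kept and $p/n\to y\in(0,1)$.

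Several results are available in this regime. Bai and Saranadasa (1996) obtained the power of Hotelling's test for normal data, and Pan and Zhou (2011) its null limit for independent coordinates. Couillet, Pascal, and Silverstein (2015) and Zhang, Cheng, and Singer (2016) analyzed Maronna's and Tyler's scatter matrices. Feng, Zhou, and Wang (2026) and Zhao, Feng, and Wang (2026) derived the power of regularized robust tests. The closest work is Zhao (2027), which gives the local power of an unregularized two sample Wald test based on the Hettmansperger--Randles estimator, after projection to a dimension proportional to $n$. We know of no limit theory for the affine invariant signed rank test in this regime, and of no comparison of the three classical tests. The signed rank scatter matrix is harder to handle than an M-estimator, because every score depends on the whole sample.

We derive the null limit and local power of all three tests for normal scale mixtures whose scale and inverse scale have finite second moments. The ranking does not survive. For every non-normal mixture it holds when $y$ is small, and, under one further moment condition, it is completely reversed when $y$ is near one. For Hotelling's test against the sign test we find the sharp efficiency bound at every $y$, which shows that reversal is possible exactly when $y>1/3$. Near the normal distribution, each of the three tests is best in turn. The proofs rest on an approximation of leverages that is uniform over all row weights, and on a deterministic inequality that reduces standardized signed ranks to reweighted observations.

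\section{High dimensional affine invariant tests}
Let
\[
\X_i=\bth+R_i\bms^{1/2}\Z_i,\qquad i=1,\dots,n,
\]
where $\bms$ is any positive definite matrix, $\Z_i\sim N(\bm0,\I_p)$, the $R_i$ are copies of a positive variable $R$, and all these variables are independent. We test
\[
H_0:\bth=\bm0\quad\text{versus}\quad H_1:\bth\ne\bm0
\]
under the following conditions.
\begin{enumerate}
\item[(C1)] $p/n\to y\in(0,1)$.
\item[(C2)] The law of $R$ is fixed, and $E(R^2)+E(R^{-2})<\infty$.
\end{enumerate}
Finite scale mixtures of normals and multivariate $t$ distributions with more than two degrees of freedom satisfy (C2).

Put $U({\bf x})={\bf x}/\|{\bf x}\|$ and $U(\bm0)=\bm0$. Given a positive definite $\S$, let $\Y_i=\S^{-1/2}\X_i$. The scores $\V_i$ of the Hotelling (HT), sign (SS), and signed rank (SR) tests are, respectively,
\[
\Y_i,\qquad U(\Y_i),\qquad \frac1{2n}\sum_{j=1}^n\{U(\Y_i+\Y_j)+U(\Y_i-\Y_j)\}.
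\]
Let $\V$ be the $n\times p$ matrix with rows $\V_i^T$, and define $\X,\Y,\Z$ in the same way. Set
\[
\P=\V(\V^T\V)^{-1}\V^T,\qquad Q^2=\one^T\P\one .
\]
The classical choice of $\S$ solves $\V^T\V=c\I_p$, where $c=\|\V\|_F^2/p$ (Oja, 2010). With this choice, $Q^2$ is an increasing function of Hotelling's $T^2$ for HT, and is the statistic of Randles (2000) for SS. For SR it equals
\[
\frac{np}{4c_1^2}\Big\|n^{-2}\sum_{i,j}U(\S^{-1/2}(\X_i+\X_j))\Big\|^2,\qquad c_1^2=n^{-1}\sum_i\|\V_i\|^2,
\]
which is the statistic $Q^2$ of Feng (2018), where the choice of $\S$ is left open.

We allow approximate solutions. Let
\[
\Delta(\S)=p^{-1}\|(\V^T\V/c)^{1/2}-\I_p\|_F^2 .
\]
Call a statistic $\S$ an \emph{inner standardization} if it has two properties. First, $\Delta(\S)\cp0$ under $H_0$. Second, replacing each $\X_i$ by $\pm\A\X_i$, with $\A$ nonsingular and arbitrary signs, replaces $\S$ by a positive multiple of $\A\S\A^T$. Any exact solution with the second property qualifies. We reject $H_0$ when
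\[
T=\frac{Q^2-p}{\{2\sum_iP_{ii}(1-P_{ii})\}^{1/2}}>z_\alpha ,
\]
where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$.

Each test is described by a function $h:(0,\infty)\to(0,1)$ with $E\{h(R)\}=y$. For HT and SS,
\[
h_\HT(r)=\frac{\gamma r^2}{1+\gamma r^2},\qquad h_\SS(r)=y,
\]
where $\gamma>0$ is determined by the mean. For SR, consider the following equations for a number $\kappa>0$ and a positive function $d$:
\begin{equation}\label{eq}
\frac{d(r)^2}{r^2}+\kappa q(d(r))^2=1\quad(r>0),\qquad \kappa E\{q(d(R))^2\}=y,
\end{equation}
where $q(x)=E[x\{x^2+d(R)^2\}^{-1/2}]$. Lemma 4 shows that they have exactly one solution, and we put $h_\SR(r)=\kappa q(d(r))^2$.

\begin{thm}
Under (C1) and (C2), each of the three tests has an inner standardization whose construction does not use the law of $R$. For every inner standardization, under $H_0$,
\[
T\cd N(0,1)\qquad\text{and}\qquad n^{-1}\sum_i|P_{ii}-h(R_i)|\cp0 .
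\]
\end{thm}

Write $g=[h(R)\{1-h(R)\}]^{1/2}$. By Theorem 1, the null limit of $(Q^2-p)/\sqrt{2p}$ has variance $E(g^2)/y\le1-y$. The usual $\chi_p^2$ critical values are therefore conservative. At $y=0.8$, a nominal $5\%$ test has limiting size below $0.02\%$, in line with the distortion noted by Feng (2018).

Next consider local alternatives.
\begin{enumerate}
\item[(C3)] $n\bth^T\bms^{-1}\bth/\sqrt{2p}\to\delta\in[0,\infty)$.
\end{enumerate}

\begin{thm}
Assume (C1)--(C3).
\begin{enumerate}
\item[(i)] For each of the three tests and every inner standardization,
\[
T\cd N(\delta e,1),\qquad e=\frac{\{E(g/R)\}^2}{\sqrt{yE(g^2)}} .
\]
\item[(ii)] Let $e_*=\sqrt{1-y}\,E(R^{-2})$. Any sequence of tests that is invariant under nonsingular linear maps and has asymptotic level $\alpha$ has power at most $\Phi(-z_\alpha+\delta e_*)+o(1)$.
\end{enumerate}
\end{thm}
Thus the limiting power is $\Phi(-z_\alpha+\delta e)$. For the sign test,
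\[
e_\SS=\sqrt{1-y}\,\{E(R^{-1})\}^2 .
\]
If $R=1$, all three tests have $e=\sqrt{1-y}$, the factor found by Bai and Saranadasa (1996).

\section{Power comparison}
As in Feng (2018), the asymptotic relative efficiency (ARE) of two tests is the ratio of their drifts, so that ${\rm ARE}(\HT,\SS)=e_\HT/e_\SS$. We first fix the law of $R$ and vary $y$.

\begin{thm}
Suppose that (C2) holds and $R$ is not constant.
\begin{enumerate}
\item[(i)] For all sufficiently small $y$, $\ e_\HT<e_\SR<e_\SS$.
\item[(ii)] If also $E(R^{-6})<\infty$, then for all $y$ sufficiently close to one,
\[
e_\HT>e_\SR>e_\SS .
\]
As $y\to1$, both $e_\HT/e_*$ and $e_\SR/e_*$ tend to one, while $e_\SS/e_*=\{E(R^{-1})\}^2/E(R^{-2})<1$ for every $y$.
\end{enumerate}
\end{thm}

To see the reason, put $W=g/R$ and write
\[
e=\sqrt{E(g^2)/y}\;\frac{\{E(W)\}^2}{E(R^2W^2)} .
\]
The second factor is largest for $W\propto R^{-2}$, the inverse norm weighting of Feng, Liu, and Ma (2021). The sign test has $W\propto R^{-1}$ for every $y$. Hotelling's test has $W\propto(1+\gamma R^2)^{-1}$, because a large observation inflates the sample covariance in its own direction. As $y$ increases from zero to one, $\gamma$ increases from zero to infinity, and this weight moves from a constant to the optimal one.

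The next result gives the largest possible advantage of HT over SS.

\begin{thm}
For each $y\in(0,1)$, the supremum of ${\rm ARE}(\HT,\SS)$ over all laws satisfying (C2) is
\[
B(y)=\begin{cases}1,&y\le1/3,\\[2pt] \dfrac{2}{3(1-y)\sqrt{3y}},&y>1/3.\end{cases}
\]
In particular, $e_\SS\ge e_\HT$ for all these laws if and only if $y\le1/3$.
\end{thm}
For $y>1/3$, the supremum is approached by a normal distribution contaminated with a proportion $(3y-1)/2$ of observations of very large scale. Gross contamination, the usual argument for the sign test, is thus its least favorable case in this comparison.

Near the normal distribution, all the changes of order can be located.

\begin{thm}
Let $R=\exp(\sigma\xi)$, where $\xi$ is bounded with mean zero and variance one. For fixed $y\in(0,1)$, as $\sigma\to0$, we have $e/e_*=1-L\sigma^2+O(|\sigma|^3)$, where
\[
L_\HT=2(1-y)(2-y),\qquad L_\SR=\frac{(1-y)(9-7y)}{(2-y)^2},\qquad L_\SS=1 .
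\]
Put
\[
y_1=1-\frac1{\sqrt6}\approx0.592,\quad y_2=\frac{3-\sqrt3}2\approx0.634,\quad y_3=\frac{5-\sqrt{11}}2\approx0.842 .
\]
For each fixed $y$ and all sufficiently small $\sigma\ne0$,
\[
\begin{array}{ll}
e_\SS>e_\SR>e_\HT&\text{if }y<y_1,\\
e_\SR>e_\SS>e_\HT&\text{if }y_1<y<y_2,\\
e_\SR>e_\HT>e_\SS&\text{if }y_2<y<y_3,\\
e_\HT>e_\SR>e_\SS&\text{if }y>y_3 .
\end{array}
\]
\end{thm}

\section{Numerical illustration}
Table \ref{t1} evaluates the limits for the mixture $0.8N(\bth,\bms)+0.2N(\bth,9\bms)$, which is scenario III of Feng (2018). At the ratio $y=0.8$ used there, the sign test is the least efficient of the three, and the other two are almost equal. For the multivariate $t_4$ distribution, ${\rm ARE}(\HT,\SS)$ tends to $16/(9\pi)\approx0.57$ as $y\to0$, and to $32/(9\pi)\approx1.13$ as $y\to1$.

\begin{table}[ht]
\centering
\caption{Efficiencies for $P(R=1)=0.8$, $P(R=3)=0.2$, and the bound of Theorem 4.}\label{t1}
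\vspace{0.1cm}
\begin{tabular}{ccccccc}\hline\hline
$y$&$\to0$&0.2&0.4&0.6&0.8&$\to1$\\ \hline
ARE(HT,SS)&0.512&0.765&0.941&1.025&1.069&1.095\\
ARE(SR,SS)&0.882&0.919&0.968&1.025&1.068&1.095\\
$B(y)$&1&1&1.014&1.242&2.152&$\infty$\\ \hline\hline
\end{tabular}\\
\vspace{0.1cm}
{\small Note: The entries come from the limiting formulas. No simulation was run.}
\end{table}

\section{Discussion}
These results do not conflict with the ranking of Feng (2018), which concerns statistics without a scatter matrix. They show that the ranking cannot be carried over to the classical tests when $p/n$ is large. Our proofs use the normal scale mixture structure, and other elliptical families remain to be treated. We have not shown that the signed rank equation $\V^T\V=c\I_p$ has an exact solution, since approximate solutions suffice and all give the same limit. It is also open whether SR is best on some interval of $y$ for every nonconstant $R$.

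\section{Appendix: Theorem Proofs}
Under $\X_i\mapsto\A\X_i$, the $\Y_i$ change by a common orthogonal map and a scalar, so $\P$ is unchanged. We may therefore take $\bms=\I_p$. Under sign changes $\X_i\mapsto\varepsilon_i\X_i$, the entry $P_{ij}$ becomes $\varepsilon_i\varepsilon_jP_{ij}$. Almost surely $\V$ has rank $p$. For SR this holds because expanding the scores gives $\V={\bf M}\Y$ with ${\bf M}$ strictly diagonally dominant.

Write $\ave$ for the average over $i\le n$, and $\|\cdot\|$ for the operator norm of a matrix. Write $a_i\simeq a_i'$ if $\ave\min(|a_i-a_i'|,1)\to0$, in probability when the terms are random. We use three known results.
\begin{enumerate}
\item[(K1)] The singular values of an $m\times p$ standard normal matrix, $m\ge p$, lie within $\sqrt p+x$ of $\sqrt m$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek, 2001, Theorem II.13).
\item[(K2)] If $F$ is $K$-Lipschitz on $SO(n)$ in the Frobenius norm, then under Haar measure $P(F\ge EF+x)\le\exp\{-(n-2)x^2/(24K^2)\}$ (Meckes, 2019, Theorem 5.17).
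\item[(K3)] Let $\A_n$ be symmetric with zero diagonal and $\|\A_n\|/\|\A_n\|_F\to0$, and let $\bm\varepsilon$ have independent uniform signs. Then $\bm\varepsilon^T\A_n\bm\varepsilon/(\sqrt2\|\A_n\|_F)\cd N(0,1)$ (de Jong, 1987).
\end{enumerate}

Let $\Pi(\B)$ be the orthogonal projection onto the column space of $\B$. Projections of equal rank satisfy $\|\Pi-\Pi'\|_F^2=2\|(\I-\Pi')\Pi\|_F^2$. Hence, for $n\times p$ matrices of rank $p$,
\begin{equation}\label{proj}
\|\Pi(\B)-\Pi(\B')\|_F\le\sqrt2\,\|\B-\B'\|_F/\sigma_{\min}(\B).
\end{equation}
For $s\in(0,\infty)^n$, let $\Pi_s=\Pi(\diag(s)\Z)$, with diagonal entries $\ell_i(s)$. If $\max_i|s_i'/s_i-1|\le\epsilon$, then (\ref{proj}), applied to an orthonormal basis, gives $\|\Pi_s-\Pi_{s'}\|_F\le\epsilon\sqrt{2p}$. If $s$ and $s'$ differ in only $k$ places, the two ranges share a subspace of dimension at least $p-k$, so $\|\Pi_s-\Pi_{s'}\|_F^2\le2k$. Together these give
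\begin{equation}\label{close}
\log s_i\simeq\log s_i'\quad\Longrightarrow\quad\|\Pi_s-\Pi_{s'}\|_F^2=o_p(n).
\end{equation}

Let $\phi(x)=x/(1+x)$, so that $|\phi(x)-\phi(x')|\le|\log(x/x')|/4$. Define $\gamma_s$ by $\sum_i\phi(\gamma_ss_i^2)=p$, and put
\[
\Psi(s)=\ave|\ell_i(s)-\phi(\gamma_ss_i^2)| .
\]
The first lemma is the standard leave-one-out approximation for elliptical designs (El Karoui, 2010; Dobriban and Liu, 2018). We prove the form that we need.

\begin{lemma}
Assume (C1), and fix $K\ge1$ and $\eta<\min(y,1-y)$. Let $s$ be nonrandom, with at least $(1-\eta)n$ entries in $[1/K,K]$. Put $\G=\sum_is_i^2\Z_i\Z_i^T$ and $t=\tr(\G^{-1})$. Then
\[
\|\G^{-1}\|=O_p(n^{-1}),\qquad \max_i|\ell_i(s)-\phi(ts_i^2)|\cp0,\qquad \Psi(s)\cp0 .
\]
If also $\ave\,\phi(s_i^2)\to y$, then $t\cp1$.
\end{lemma}
\noindent{\it Proof.} Let $\G_i$ be $\G$ without its $i$th term. By (K1) and a union bound, $\max_i\|\G_i^{-1}\|\le C/n$ with probability tending to one. On this event, interlacing gives $|\tr(\G_i^{-1})-t|\le C/n$. At most $\eta n$ eigenvalues of $\G$ exceed $K^2\|\Z\|^2$, so $t$ is bounded away from zero with probability tending to one.

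The Sherman--Morrison formula gives $\ell_i(s)=\phi(a_is_i^2)$, where $a_i=\Z_i^T\G_i^{-1}\Z_i$. Given $\G_i$, the fourth central moment of $a_i$ is at most $60\,\tr^2(\G_i^{-2})$, which is $O(n^{-2})$ when $\|\G_i^{-1}\|\le C/n$. A union bound yields $\max_i|a_i/t-1|\cp0$, which proves the second claim. Since $\sum_i\ell_i(s)=p$, it follows that $\ave\,\phi(ts_i^2)-p/n\cp0$. The differences $\phi(ts_i^2)-\phi(\gamma_ss_i^2)$ all have the same sign, so $\Psi(s)\cp0$.

Under the last hypothesis, the same argument gives $\ave|\phi(ts_i^2)-\phi(s_i^2)|\cp0$. The entries in $[1/K,K]$ then force $t\cp1$. \hfill$\Box$

\medskip
The weights produced by standardization depend on the data and have no a priori bounds. The next lemma covers them.

\begin{lemma}
Under (C1), $\sup_{s\in(0,\infty)^n}\Psi(s)\cp0$.
\end{lemma}
\noindent{\it Proof.} First restrict $s$ to $[1/K,K]^n$. Lemma 1 applies to every sequence in this set and $\Psi\le1$, so $\sup_sE\Psi(s)\to0$. The column space of $\Z$ is uniformly distributed, so we may replace $\Z$ by the first $p$ columns of a Haar element of $SO(n)$. By (\ref{proj}), $\Psi(s)$ is a $K^2\sqrt{2/n}$-Lipschitz function of that element. Thus (K2) gives
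\[
P\{\Psi(s)\ge E\Psi(s)+\epsilon\}\le\exp\{-n(n-2)\epsilon^2/(48K^4)\}.
\]
A geometric grid of ratio $1+\epsilon$ in $[1/K,K]^n$ has $\exp\{O(n)\}$ points. Rounding $s$ to this grid changes $\Pi_s$ by at most $\epsilon\sqrt{2p}$ in Frobenius norm, and each $\gamma_ss_i^2$ by a factor of at most $(1+\epsilon)^2$. It therefore changes $\Psi$ by at most $2\epsilon$. A union bound proves the claim on $[1/K,K]^n$.

Now let $s$ be arbitrary, rescaled so that $\gamma_s=1$, and let $\bar s$ be $s$ clipped to $[1/K,K]$. Then $|\phi(\bar s_i^2)-\phi(s_i^2)|\le K^{-2}$, and hence
\[
\ave|\phi(\gamma_{\bar s}\bar s_i^2)-\phi(\bar s_i^2)|=|p/n-\ave\,\phi(\bar s_i^2)|\le K^{-2}.
\]
So $\ave|\ell_i(\bar s)-\phi(\bar s_i^2)|\le K^{-2}+o_p(1)$, uniformly in $s$. Let $I_+=\{i:s_i>K\}$ and $I_-=\{i:s_i<1/K\}$. It follows that
\[
\sum_{I_+}\{1-\ell_i(\bar s)\}\le n\zeta,\qquad\sum_{I_-}\ell_i(\bar s)\le n\zeta,\qquad\zeta=2K^{-2}+o_p(1).
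\]

Restore the weights in $I_+$. This increases $\G$, so every leverage outside $I_+$ decreases. The leverages sum to $p$ and do not exceed one. Hence the total decrease is at most $n\zeta$, and $\sum_{I_+}(1-\ell_i)$ remains at most $n\zeta$. The leverage vector thus moves by at most $3n\zeta$ in $\ell^1$ norm, and $\sum_{I_-}\ell_i\le n\zeta$ still holds.

Next restore the weights in $I_-$. Every other leverage increases, and the same reasoning bounds the change by $3n\zeta$. Therefore $\sup_s\Psi(s)\le14K^{-2}+o_p(1)$. Let $K\to\infty$. \hfill$\Box$

\medskip
For positive numbers $d_1,\dots,d_n$, define
\[
q_i=n^{-1}\sum_j\frac{d_i}{(d_i^2+d_j^2)^{1/2}},\qquad F_i=n^{-1}\#\{j:d_j\le d_i\}.
\]
The $k$th smallest $F_i$ is at least $k/n$. Hence
\begin{equation}\label{rank}
q_i\ge F_i/\sqrt2,\qquad\#\{i:F_i<\epsilon\}\le\epsilon n,\qquad\ave\,q_i^2\ge1/6 .
\end{equation}

\begin{lemma}
Let $\Y_1,\dots,\Y_n$ be any nonzero vectors, with signed rank scores $\V_i$. Put $d_i=\|\Y_i\|$, $\u_i=U(\Y_i)$, and $\rho=n^{-2}\sum_{i,j}|\u_i^T\u_j|$. Then
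\[
\ave\|\V_i-q_i\u_i\|^2\le\rho\le6(\|\V\|/\sqrt n)^{1/2}.
\]
\end{lemma}
\noindent{\it Proof.} We have $\|\Y_i\pm\Y_j\|^2=(d_i^2+d_j^2)(1\pm x)$ with $|x|\le|\u_i^T\u_j|$. Thus
\[
\Big\|U(\Y_i\pm\Y_j)-\frac{\Y_i\pm\Y_j}{(d_i^2+d_j^2)^{1/2}}\Big\|\le|1-\sqrt{1\pm x}|\le|\u_i^T\u_j| .
\]
Averaging over $j$ and both signs gives $\|\V_i-q_i\u_i\|\le n^{-1}\sum_j|\u_i^T\u_j|\le1$. This proves the first inequality.

For a unit vector ${\bf a}$, let $a_i={\bf a}^T\Y_i$. Symmetrizing in $i$ and $j$,
\[
\sum_i\sgn(a_i){\bf a}^T\V_i=\frac1{4n}\sum_{i,j}\sum_\pm(\sgn\,a_i\pm\sgn\,a_j)\,{\bf a}^TU(\Y_i\pm\Y_j).
\]
Every term on the right is nonnegative. The term whose sign makes $\pm a_ia_j\ge0$ is at least $|a_i|/(d_i+d_j)$, which is at least $|{\bf a}^T\u_i|/2$ when $d_j\le d_i$. The left side is at most $\sqrt n\|\V\|$. So $\sum_iF_i|{\bf a}^T\u_i|\le8\sqrt n\|\V\|$, and (\ref{rank}) gives
\[
\ave|{\bf a}^T\u_i|\le\epsilon+8\|\V\|/(\epsilon\sqrt n).
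\]
Minimize over $\epsilon$, take ${\bf a}=\u_j$, and average over $j$. \hfill$\Box$

\begin{lemma}
Assume (C2), and let $y\in(0,1)$.
\begin{enumerate}
\item[(i)] System (\ref{eq}) has exactly one solution. The functions $d$ and $h_\SR$ are continuous and increasing, and $d(r)/r$ is decreasing.
\item[(ii)] Suppose that the empirical law of $R_1,\dots,R_n$ converges weakly to the law of $R$, and that $\kappa_n>0$ and $d_i=d_{ni}>0$ satisfy
\[
d_i^2/R_i^2+\kappa_nq_i^2\simeq1,\qquad\kappa_n\ave\,q_i^2\to y .
\]
Then $\kappa_nq_i^2\simeq h_\SR(R_i)$. The same holds with convergence in probability throughout.
\end{enumerate}
\end{lemma}
\noindent{\it Proof.} Given $\kappa$ and $q$, the function $x\mapsto x^2/r^2+\kappa q(x)^2$ increases strictly and continuously from $0$ to $\infty$. So the first equation determines $d(r)$, which is continuous and increasing in $r$. The other monotonicity claims follow from $h_\SR(r)=\kappa q(d(r))^2=1-d(r)^2/r^2$.

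\emph{Uniqueness.} Let $N(a,b)=(a^2+b^2)^{1/2}$, with partial derivatives $N_1,N_2$. For positive arguments,
\[
\{N_1(a,b)-N_1(\tilde a,\tilde b)\}(a-\tilde a)_++\{N_2(a,b)-N_2(\tilde a,\tilde b)\}(b-\tilde b)_+\ge0 .
\]
If both positive parts are nonzero, this follows from convexity of $N$. Otherwise it holds because each partial derivative increases in its own argument and decreases in the other.

Take two solutions with $\kappa\ge\tilde\kappa$, and put $D=d(R)$ and $\tilde D=\tilde d(R)$. Both are at most $R$, hence integrable. Let $(a,\tilde a)$ and $(b,\tilde b)$ be independent copies of $(D,\tilde D)$. Taking expectations gives
\[
E[\{q(D)-\tilde q(\tilde D)\}(D-\tilde D)_+]\ge0 .
\]
On $\{D>\tilde D\}$, (\ref{eq}) implies $q(D)<\tilde q(\tilde D)$. Hence $D\le\tilde D$ almost surely. Since $E(D^2/R^2)=1-y=E(\tilde D^2/R^2)$, we get $D=\tilde D$. Then $q=\tilde q$, $\kappa=\tilde\kappa$, and $d=\tilde d$.

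\emph{Compactness.} Take nonrandom arrays as in (ii). By (\ref{rank}), all limit points of $\kappa_n$ lie in $[y,6y]$. Also $d_i\le2R_i$ for all but $o(n)$ indices.

Suppose that, along a subsequence, a fixed positive proportion of the $d_i$ lie below some $\epsilon_n\to0$. All but $o(n)$ of these indices have $\kappa_nq_i^2=1+o(1)$. Since $q_i$ increases with $d_i$, every index with $d_i\ge\epsilon_n$ has $\kappa_nq_i^2\ge1-o(1)$ as well. This contradicts $y<1$.

The empirical laws of $(R_i,d_i)$ are therefore tight in $(0,\infty)^2$. Pass to a subsequence along which they converge to the law of some $(R,D)$, and $\kappa_n\to\kappa$. The functions $\ave\{x(x^2+d_i^2)^{-1/2}\}$ increase from $0$ to $1$ and converge pointwise to the continuous function $q(x)=E\{x(x^2+D^2)^{-1/2}\}$. Hence they converge uniformly. It follows that $D^2/R^2+\kappa q(D)^2=1$ almost surely and $\kappa E\{q(D)^2\}=y$. Thus $D=d(R)$ for a solution of (\ref{eq}). By uniqueness, the empirical law of $(R_i,\kappa_nq_i^2)$ converges to that of $(R,h_\SR(R))$, which proves (ii). The random case follows by passing to almost surely convergent subsequences.

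\emph{Existence.} By the compactness argument, it suffices to satisfy the two relations in (ii) exactly, for any given $R_1,\dots,R_n$. Choose $0<a<\min R_i$, $b>\max R_i$, and $\kappa_0\in(0,2)$ with $(1-\kappa_0/2)b^2/a^2<1-y$. For $(x,\kappa)\in[a,b]^n\times[0,\kappa_0]$, put $d_i=(1-\kappa/2)^{1/2}x_i$ and
\begin{align*}
f_i&=d_i^2/R_i^2+\kappa q_i^2-1,\qquad i=1,\dots,n,\\
f_0&=(\kappa_0-\kappa)\{\kappa\,\ave\,q_i^2-y\}+\kappa\{1-y-\ave(d_i^2/R_i^2)\}.
\end{align*}
If $x_i=a$, then $q_i^2\le1/2$ and $f_i<0$. If $x_i=b$, then $q_i^2\ge1/2$ and $f_i>0$. Also $f_0<0$ at $\kappa=0$ and $f_0>0$ at $\kappa=\kappa_0$. By the Poincar\'e--Miranda theorem, these continuous functions have a common zero. There the two expressions in braces are equal, so both vanish. \hfill$\Box$

\subsection{Proof of Theorem 1}
Assume $H_0$. For the test under consideration, put
\[
s_i^*=\Big\{\frac{h(R_i)}{1-h(R_i)}\Big\}^{1/2},\qquad b_i=s_i^*/R_i,\qquad\G=\sum_is_i^{*2}\Z_i\Z_i^T .
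\]
Lemma 1, applied conditionally on the $R_i$, gives
\begin{equation}\label{oracle}
\max_i|\ell_i(s^*)-h(R_i)|\cp0,\qquad\tr(\G^{-1})\cp1,\qquad\|\G^{-1}\|=O_p(n^{-1}).
\end{equation}
Note that $p\Delta(\S)$ is the squared Frobenius distance from $\V/\sqrt c$ to the set of matrices with orthonormal columns. This distance is attained at $\V(\V^T\V)^{-1/2}$.

\emph{Step 1: existence.} For HT take $\S=\X^T\X$. For SS take the estimator of Tyler (1987), which exists and is unique up to scale for $n>p$ points in general position (Kent and Tyler, 1988).

For SR, first consider $\S=\sum_ib_i^2\X_i\X_i^T=\G$. The matrix $\O=\diag(b)\Y$ has orthonormal columns, and $\O\O^T=\Pi_{s^*}$. Since $b_i=h(R_i)^{1/2}/d(R_i)$, (\ref{oracle}) shows that $d_i=\|\Y_i\|=\ell_i(s^*)^{1/2}/b_i$ satisfies $\log d_i\simeq\log d(R_i)$. Hence
\[
q_i\simeq q(d(R_i))\simeq\{\ell_i(s^*)/\kappa\}^{1/2}.
\]
Moreover, $\u_i^T\u_j=(\Pi_{s^*})_{ij}\{\ell_i(s^*)\ell_j(s^*)\}^{-1/2}$ and $\|\Pi_{s^*}\|_F^2=p$. Since $h(R)>0$, this gives $\rho\cp0$. Lemma 3 now yields $\|\V-\O/\sqrt\kappa\|_F^2=o_p(n)$. So $c\cp1/\kappa$ and $\Delta(\S)\cp0$.

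This matrix uses the unobserved $R_i$. However, $\Delta(\sum_iw_i\X_i\X_i^T)$ is continuous in $w\in(0,\infty)^n$ and is unchanged by $\X_i\mapsto\pm\A\X_i$. In a fixed enumeration of the positive rational vectors, take the first $w$ for which it is within $1/n$ of its infimum. Then $\sum_iw_i\X_i\X_i^T$ is an inner standardization.

\emph{Step 2: approximation.} We show that every inner standardization satisfies
\begin{equation}\label{approx}
\|\P-\Pi_{s^*}\|_F^2=o_p(n).
\end{equation}
For HT the two matrices are equal. For the other tests, let $\O=\V(\V^T\V)^{-1/2}$. Then $\|\V/\sqrt c-\O\|_F^2=o_p(n)$, so $P_{ii}\simeq\|\V_i\|^2/c$.

For SS, this says that $P_{ii}\simeq y$. Also $\P=\Pi_s$ with $s_i\propto R_i/\|\Y_i\|$, which we scale so that $\gamma_s=1$. Lemma 2 gives $\phi(s_i^2)\simeq y$, and (\ref{close}) gives (\ref{approx}).

For SR, $\|\V_i\|\le1$ implies $c\le n/p$, and hence
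\[
\|\V\|\le\sqrt c\,\{1+\sqrt{p\Delta(\S)}\}=o_p(\sqrt n).
\]
By Lemma 3, the matrix $\tilde\V$ with rows $q_i\u_i^T$ satisfies $\|\V-\tilde\V\|_F^2=o_p(n)$. Thus $pc/n=\ave\,q_i^2+o_p(1)$. Put $\kappa_n=1/c\ge p/n$. By (\ref{rank}), $\kappa_n=O_p(1)$ and $\kappa_n\ave\,q_i^2\cp y$.

Now $\Pi(\tilde\V)=\Pi_s$ with $s_i=\sqrt{\kappa_n}\,q_iR_i/d_i$. Applying (\ref{proj}) to $\O$ and $\tilde\V/\sqrt c$ gives $\|\P-\Pi_s\|_F^2=o_p(n)$. Multiplying $\S$ by a scalar rescales the $d_i$ and changes neither $\V$ nor the $q_i$, so we may assume that $\gamma_s=1$. Lemma 2 then gives
\[
\kappa_nq_i^2\simeq P_{ii}\simeq\ell_i(s)\simeq\phi(s_i^2)=\frac{\kappa_nq_i^2}{d_i^2/R_i^2+\kappa_nq_i^2}.
\]
By (\ref{rank}), $\kappa_nq_i^2\ge p\epsilon^2/(2n)$ for all but $\epsilon n$ indices. We may therefore cancel this factor and obtain $d_i^2/R_i^2+\kappa_nq_i^2\simeq1$. Lemma 4(ii) yields $\phi(s_i^2)\simeq h(R_i)$. As $0<h(R)<1$, this implies $\log s_i\simeq\log s_i^*$, and (\ref{close}) gives (\ref{approx}).

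\emph{Step 3: the limit.} By (\ref{oracle}) and (\ref{approx}), $\ave|P_{ii}-h(R_i)|\cp0$. We next use random sign changes, as in Eaton and Efron (1970) and Feng, Zhou, and Wang (2026). Let $\P^*=\Pi(\diag(b)\X)$, which equals $\Pi_{s^*}$ under $H_0$.

Let $\bm\varepsilon$ be a vector of independent uniform signs, independent of the data. Then $\one^T(\P-\P^*)\one$ has the law of $\bm\varepsilon^T(\P-\P^*)\bm\varepsilon$. The latter has conditional mean zero and conditional variance at most $2\|\P-\P^*\|_F^2$. Hence
\begin{equation}\label{reduce}
Q^2-\one^T\P^*\one=o_p(\sqrt n),\qquad\ave\,P_{ii}(1-P_{ii})\cp E(g^2).
\end{equation}
The off-diagonal part of $\Pi_{s^*}$ has operator norm at most one. Its squared Frobenius norm is $\sum_i\ell_i(s^*)\{1-\ell_i(s^*)\}=nE(g^2)+o_p(n)$. Sign changes and (K3) therefore give
\begin{equation}\label{clt}
(\one^T\Pi_{s^*}\one-p)/\sqrt{2nE(g^2)}\cd N(0,1).
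\end{equation}
The theorem follows from (\ref{reduce}) and (\ref{clt}). \hfill$\Box$

\subsection{Proof of Theorem 2}
(i) Let $\vartheta=\|\bth\|$, so that $n\vartheta^2=\delta\sqrt{2p}+o(\sqrt n)$. We first show that (\ref{reduce}) remains true. Both $\P$ and $\P^*$ are invariant under rotations of the observations, so their joint law is unchanged if $\bth$ is drawn uniformly from the sphere of radius $\vartheta$. Given the $R_i$, the likelihood ratio of this mixture to $H_0$ has null second moment
\[
E\exp\Big(\bth^T\bth'\sum_iR_i^{-2}\Big)\le\exp\Big\{\frac1{2p}\Big(\vartheta^2\sum_iR_i^{-2}\Big)^2\Big\}=O_p(1),
\]
where $\bth'$ is an independent copy of $\bth$. By the Cauchy--Schwarz inequality, events whose null probability tends to zero also have vanishing probability under the mixture. So (\ref{reduce}) holds under (C3).

It remains to study $\one^T\P^*\one$. We may take $\bth=(\vartheta,0,\dots,0)^T$. Then $\diag(b)\X$ is $\diag(s^*)\Z$ with $\vartheta b$ added to its first column. Let $\Pi_0$ project onto the other $p-1$ columns, and let $\w$ be the image of the first column of $\diag(s^*)\Z$ under $\I-\Pi_0$. With $\tilde\w=\w+\vartheta(\I-\Pi_0)b$,
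\[
\Pi_{s^*}=\Pi_0+\frac{\w\w^T}{\|\w\|^2},\qquad\P^*=\Pi_0+\frac{\tilde\w\tilde\w^T}{\|\tilde\w\|^2}.
\]

We have $E(b_1^2)<\infty$. This is immediate for HT and SS. For SR it follows from $b_1\le1/d(R_1)$ and the bound $d(r)\ge d(1)\min(r,1)$ given by Lemma 4(i). Thus $\|b\|^2=O_p(n)$.

Next, $\|\w\|^{-2}=(\G^{-1})_{11}$, and the law of $\G$ is orthogonally invariant. Given the eigenvalues of $\G$, the variable $p(\G^{-1})_{11}$ has mean $\tr(\G^{-1})$ and variance at most $2\tr(\G^{-2})$. So $\|\w\|^2/p\cp1$ by (\ref{oracle}). Since $\vartheta^2\|b\|^2=O_p(\sqrt n)$, also $\|\tilde\w\|^2/p\cp1$.

Random sign changes of the rows of $\Z$ show that $(\one^T\w)^2/\|\w\|^2$ has mean one. They also show that $\sum_{i\ne j}(\Pi_0)_{ij}b_j$ has second moment at most $2\|b\|^2$, given the $R_i$. In addition, $\sum_ib_i|(\Pi_0)_{ii}-\ell_i(s^*)|\le\|b\|$. By (\ref{oracle}),
\[
n^{-1}\one^T(\I-\Pi_0)b=\ave\,b_i\{1-h(R_i)\}+o_p(1)\cp E(g/R).
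\]
Combining these facts,
\[
\one^T\P^*\one-\one^T\Pi_{s^*}\one=\frac{n^2\vartheta^2}p\{E(g/R)\}^2+o_p(\sqrt n).
\]
After division by $\sqrt{2nE(g^2)}$, the right side tends to $\delta e$. Part (i) now follows from (\ref{reduce}) and (\ref{clt}).

(ii) Condition on the $R_i$. The vectors $\X_i/R_i$ are independent $N(\bth/R_i,\bms)$. An orthogonal map of $\mathbb R^n$ that sends $(R_i^{-1})_i$ to a multiple of $\one$ turns them into an i.i.d.\ normal sample with noncentrality $\Lambda=\bth^T\bms^{-1}\bth\sum_iR_i^{-2}$. The conditional power of an invariant test depends on $(\bth,\bms)$ only through $\Lambda$. Among tests with this property, Hotelling's test is most powerful at every size (Simaika, 1941).

Its statistic $F$ has the noncentral $F_{p,n-p}(\Lambda)$ law, and $\Lambda/\sqrt{2p}\to\delta E(R^{-2})$ almost surely. So $\{p(1-y)/2\}^{1/2}(F-1)$ tends to $N(0,1)$ under $H_0$, and to $N(\delta e_*,1)$ under (C3). A test of conditional size $a$ therefore has conditional power at most $\Phi(\Phi^{-1}(a)+\delta e_*)+o(1)$, uniformly in $a$. This function of $a$ is continuous, increasing, and concave. Averaging over the $R_i$ and using Jensen's inequality proves (ii). \hfill$\Box$

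\subsection{Proof of Theorem 3}
Write $D=d(R)$.

(i) Let $y\to0$. For HT, $\gamma\to0$, both $y/\gamma$ and $E(g^2)/\gamma$ tend to $E(R^2)$, and $E(g/R)=\sqrt\gamma(1-y)$. For SR, the argument for (\ref{rank}) gives $\kappa\le6y$, and $1-\kappa\le D^2/R^2\le1$. Hence $q(D)\to R\,\omega(R)$ boundedly, where $\omega(r)=E\{(r^2+R^2)^{-1/2}\}$. Writing $\omega=\omega(R)$, we obtain
\[
e_\HT\to\frac1{E(R^2)},\qquad e_\SR\to\frac{(E\omega)^2}{E(R^2\omega^2)},\qquad e_\SS\to\{E(R^{-1})\}^2 .
\]
The function $\omega(r)$ is strictly decreasing, while $r\omega(r)$ and $r^2\omega(r)$ are strictly increasing. Chebyshev's association inequality gives
\begin{align*}
E(R^2\omega^2)&<E(R^2\omega)E\omega<E(R^2)(E\omega)^2,\\
E\omega&<E(R\omega)E(R^{-1})\le\{E(R^2\omega^2)\}^{1/2}E(R^{-1}).
\end{align*}
So the three limits are strictly ordered. (The formula of Feng (2018) has $1/2$ in place of $E(R^2\omega^2)$. By Jensen's inequality, these agree only for constant $R$.)

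(ii) Let $\epsilon=1-y\to0$, $v=1-h(R)$, and $x=R^{-2}/E(R^{-2})$. Then $Ev=\epsilon$ and $Ex=1$. We claim that, for HT and SR and small $\epsilon$,
\begin{equation}\label{lam}
v=\tau x(1-\lambda v),
\end{equation}
where $\tau>0$ is a number tending to zero, and the random variable $\lambda\in[0,8]$ tends pointwise to a constant $\lambda_0$. For HT this holds with $\tau=E(R^{-2})/\gamma$ and $\lambda=\lambda_0=1$. We show that it holds for SR with $\lambda_0=2$.

Let $f(t)=t/\sqrt{1+t^2}$, and let $D_1,D_2,D_3$ be independent copies of $D$, with order statistics $D_{(k)}$. Since $\kappa\ge y$ and $\kappa q(D)^2\cp1$, we have $E|q(D_1)-q(D_2)|\to0$. By monotonicity of $f$ and exchangeability,
\begin{align*}
E|q(D_1)-q(D_2)|&=E|f(D_1/D_3)-f(D_2/D_3)|\\
&\ge\tfrac13E\{f(D_{(3)}/D_{(2)})-f(D_{(1)}/D_{(2)})\}.
\end{align*}
Thus $D_{(3)}/D_{(1)}\cp1$, and so $D/m\cp1$ for a median $m$ of $D$. It follows that $t\mapsto q(mt)$ and its derivative converge to $f$ and $f'$, locally uniformly on $(0,\infty)$, and that $\kappa\to2$.

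Define $D_\infty$ by $\kappa q(D_\infty)^2=1$, and put $H(t)=\kappa q(D_\infty t)^2$. Then $D_\infty/m\to1$, $H$ is increasing, $H(1)=1$, and
\[
H'(t)\to4t/(1+t^2)^2\quad\text{uniformly on }[1/2,1].
\]
The limit is at least one on this interval and equals one at $t=1$. With $u=D/D_\infty<1$, we have $v=1-H(u)\ge(1-u)/4$ for small $\epsilon$. Also $v=D^2/R^2=\tau xu^2$, where $\tau=D_\infty^2E(R^{-2})$. This is (\ref{lam}) with $\lambda=(1-u^2)/v\le8$. Since $v\cp0$, (\ref{lam}) forces $\tau\to0$. Then $v\le\tau x\to0$ pointwise, so $u\to1$ and $\lambda\to2$. The claim is proved.

Let $m_k=E(x^k)$ and $\nu=m_3-m_2^2$. The number $\nu$ is the variance of $x$ under the probability measure $x\,dP$, so $0<\nu<\infty$. By (\ref{lam}) and dominated convergence,
\[
\epsilon=\tau-\lambda_0m_2\tau^2+o(\tau^2),\qquad E(v^2)=m_2\tau^2-2\lambda_0m_3\tau^3+o(\tau^3).
\]
Therefore
\[
E(g^2)=\epsilon-E(v^2)=\epsilon\{1-m_2\epsilon+2\lambda_0\nu\epsilon^2+o(\epsilon^2)\}.
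\]
Let $E_x$ and $\var_x$ refer to the measure $x\,dP$. For any positive multiple $k$ of $gR$, the definition of $e$ gives
\begin{equation}\label{factor}
\frac e{e_*}=\Big\{1-\frac{\var_x(k)}{E_x(k^2)}\Big\}\Big\{\frac{E(g^2)}{y(1-y)}\Big\}^{1/2}.
\end{equation}
Take $k=g/\sqrt{\tau x}=\{(1-\lambda v)(1-v)\}^{1/2}$. Then $0\le1-k\le9\tau x$, and $(1-k)/\tau\to(\lambda_0+1)x/2$ pointwise. So the first factor in (\ref{factor}) is $1-(\lambda_0+1)^2\nu\epsilon^2/4+o(\epsilon^2)$, and
\[
\log\frac e{e_*}=\frac12\log\frac{1-m_2\epsilon}{1-\epsilon}-\frac{(\lambda_0-1)^2}4\nu\epsilon^2+o(\epsilon^2).
\]
Hence both ratios tend to one, and $\log(e_\HT/e_\SR)=\nu\epsilon^2/4+o(\epsilon^2)$ is positive for small $\epsilon$. The ratio $e_\SS/e_*$ is a constant below one, which proves (ii). \hfill$\Box$

\subsection{Proof of Theorem 4}
Let $h=h_\HT(R)$ and $A=\{(1-h)/h\}^{1/2}$. Then $R^{-1}=\sqrt\gamma A$ and $g/R=\sqrt\gamma(1-h)$. Put $\psi(t)=(1-t)^{3/5}t^{-1/5}$, so that $A^4g^2=\psi(h)^5$. H\"older's inequality gives
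\[
{\rm ARE}(\HT,\SS)^2=\frac{\psi(y)^5}{(EA)^4E(g^2)}\le\frac{\psi(y)^5}{\{E\psi(h)\}^5}.
\]
On $(0,1/3]$, $\psi$ is convex, because $5(\log\psi)''=t^{-2}-3(1-t)^{-2}>0$ there. Since $t(1-t)^2\le4/27$, the line $(27/4)^{1/5}(1-t)$ lies below $\psi$ on $(0,1)$ and is tangent to it at $1/3$. Let $\tilde\psi$ equal $\psi$ on $(0,1/3]$ and equal this line on $[1/3,1)$. Then $\tilde\psi$ is convex and $\tilde\psi\le\psi$. Jensen's inequality gives $E\psi(h)\ge\tilde\psi(y)$, so
\[
{\rm ARE}(\HT,\SS)\le\{\psi(y)/\tilde\psi(y)\}^{5/2}=B(y).
\]

For $y\le1/3$, a constant $R$ attains the bound. For $y>1/3$, let $\eta=(3y-1)/2<y$, and take $P(R=M)=\eta$ and $P(R=1)=1-\eta$. As $M\to\infty$, the inequality $(1-\eta)h_\HT(1)\ge y-\eta$ keeps $\gamma$ away from zero. Hence $h_\HT(M)\to1$ and $h_\HT(1)\to(y-\eta)/(1-\eta)=1/3$. Consequently,
\[
(EA)^4E(g^2)\to\tfrac89(1-\eta)^5=\tfrac{27}4(1-y)^5=\tilde\psi(y)^5,
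\]
and the ARE tends to $B(y)>1$. \hfill$\Box$

\subsection{Proof of Theorem 5}
We show that, uniformly over the range of $\xi$,
\begin{equation}\label{beta}
h(R)=y+2y(1-y)\beta\sigma\xi+O(\sigma^2),
\end{equation}
with $\beta=0$ for SS, $\beta=1$ for HT, and $\beta=1/(2-y)$ for SR. The first case is trivial. The second follows from $\log\{h/(1-h)\}=\log\gamma+2\sigma\xi$ and $Eh=y$.

For SR, let $\zeta=\log D-E\log D$. Since $d(r)$ increases and $d(r)/r$ decreases, $\zeta=O(\sigma)$. Taylor expansion gives $q(D)=2^{-1/2}\{1+\zeta/2+O(\sigma^2)\}$. As $Eh=y$, it follows that $h(R)=y(1+\zeta)+O(\sigma^2)$. Taking logarithms in $D^2=R^2\{1-h(R)\}$ and centering,
\[
2\zeta=2\sigma\xi-\frac y{1-y}\zeta+O(\sigma^2).
\]
So $\zeta=2(1-y)\sigma\xi/(2-y)+O(\sigma^2)$, which proves (\ref{beta}).

By (\ref{beta}),
\begin{align*}
E(g^2)&=y(1-y)-\var\{h(R)\}=y(1-y)\{1-4y(1-y)\beta^2\sigma^2+O(|\sigma|^3)\},\\
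gR&=\sqrt{y(1-y)}\,[1+\{1+(1-2y)\beta\}\sigma\xi+O(\sigma^2)].
\end{align*}
Since $x=1+O(\sigma)$, (\ref{factor}) gives the stated expansion with
\[
L=\{1+(1-2y)\beta\}^2+2y(1-y)\beta^2 .
\]
Substituting the three values of $\beta$ gives $L_\SS$, $L_\HT$, and $L_\SR$. Finally,
\begin{gather*}
L_\SR-L_\SS=\frac{6y^2-12y+5}{(2-y)^2},\qquad L_\HT-L_\SS=2y^2-6y+3,\\
L_\HT-L_\SR=\frac{(1-y)^2(2y^2-10y+7)}{(2-y)^2}.
\end{gather*}
On $(0,1)$, each of these changes sign exactly once, from positive to negative, at $y_1$, $y_2$, and $y_3$, respectively. \hfill$\Box$

\vspace{0.5cm}\noindent{\small\bf References}\footnotesize
\begin{description}
\item Bai, Z.D., Saranadasa, H. 1996. Effect of high dimension: by an example of a two sample problem. Statist. Sinica 6, 311--329.
\item Chakraborty, A., Chaudhuri, P. 2017. Tests for high-dimensional data based on means, spatial signs and spatial ranks. Ann. Statist. 45, 771--799.
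\item Chen, S.X., Qin, Y.L. 2010. A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist. 38, 808--835.
\item Couillet, R., Pascal, F., Silverstein, J.W. 2015. The random matrix regime of Maronna's M-estimator with elliptically distributed samples. J. Multivariate Anal. 139, 56--78.
\item Davidson, K.R., Szarek, S.J. 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I, 317--366. North-Holland.
\item de Jong, P. 1987. A central limit theorem for generalized quadratic forms. Probab. Theory Related Fields 75, 261--277.
\item Dobriban, E., Liu, S. 2018. Asymptotics for sketching in least squares regression. arXiv:1810.06089.
\item Eaton, M.L., Efron, B. 1970. Hotelling's $T^2$ test under symmetry conditions. J. Amer. Statist. Assoc. 65, 702--711.
\item El Karoui, N. 2010. High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. Ann. Statist. 38, 3487--3566.
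\item Feng, L. 2018. Power comparison between high dimensional $t$-test, sign, and signed rank tests. arXiv:1812.10625.
\item Feng, L., Liu, B., Ma, Y. 2021. An inverse norm sign test of location parameter for high-dimensional data. J. Bus. Econom. Statist. 39, 807--815.
\item Feng, L., Zhou, L., Wang, X. 2026. Elliptical regularized Hotelling testing for high dimensional data. arXiv:2606.25942.
\item Kent, J.T., Tyler, D.E. 1988. Maximum likelihood estimation for the wrapped Cauchy distribution. J. Appl. Stat. 15, 247--254.
\item Meckes, E.S. 2019. The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press.
\item M\"ott\"onen, J., Oja, H. 1995. Multivariate spatial sign and rank methods. J. Nonparametr. Stat. 5, 201--213.
\item Oja, H. 2010. Multivariate Nonparametric Methods with R. Springer.
\item Pan, G.M., Zhou, W. 2011. Central limit theorem for Hotelling's $T^2$ statistic under large dimension. Ann. Appl. Probab. 21, 1860--1910.
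\item Randles, R.H. 2000. A simpler, affine-invariant, multivariate, distribution-free sign test. J. Amer. Statist. Assoc. 95, 1263--1268.
\item Simaika, J.B. 1941. On an optimum property of two important statistical tests. Biometrika 32, 70--80.
\item Tyler, D.E. 1987. A distribution-free M-estimator of multivariate scatter. Ann. Statist. 15, 234--251.
\item Wang, L., Peng, B., Li, R. 2015. A high-dimensional nonparametric multivariate test for mean vector. J. Amer. Statist. Assoc. 110, 1658--1669.
\item Zhang, T., Cheng, X., Singer, A. 2016. Mar\v{c}enko--Pastur law for Tyler's M-estimator. J. Multivariate Anal. 149, 114--123.
\item Zhao, P. 2027. Projected Hettmansperger--Randles tests for high-dimensional two-sample problems. arXiv:2612.45135.
\item Zhao, P., Feng, L., Wang, X. 2026. Cauchy-combined Hettmansperger--Randles location tests in high dimensions. arXiv:2610.04251.
\end{description}

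\end{document}
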